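# On Controller Memory and the Optimal Rate of Linear Protocols for Following a Moving Leader over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical single-input linear agents follow a leader over a fixed digraph with a spanning tree. Every transmitted state component carries additive white noise. This note considers protocols consisting of a common constant local feedback and an arbitrary linear time-varying feedback of the relative measurements, where only prescribed followers may have controller states (memory). Suppose that the leader has eigenvalues on the imaginary axis and none to the right of it, and let $p$ and $q$ be their smallest and largest multiplicities. For $q\ge2$, mean square consensus is achievable if and only if every strongly connected component of the follower graph contains an agent with memory. For $q=1$ no memory is needed. When consensus is achievable, the optimal rate of the mean square error is $t^{-1}$ if all followers have memory, and $t^{-(2p+1)/(2q+1)}$ as soon as one does not. For double integrators, a sharp lower bound is obtained for the error of a memoryless follower that lies on no cycle.

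## I. Introduction

The usual way to reach consensus over noisy links is to let the coupling gain decay. For first-order agents, the admissible gains and the attainable rates are well understood [2]–[5]. Cheng, Wang, Ren, Hou and Tan [1], building on [6], treated single-input linear agents with agent-dependent gains of order $t^{-\beta}$, $\beta\in(0,1)$, and obtained a mean square tracking error $\mathcal O(t^{-\beta})$. Their protocol has no controller state, but its local feedback brings the leader to rest. Work on moving leaders has used additional resources. The leader's velocity is known in advance in [7]. Every follower runs an estimator in [8], and a chain of integrators in [9]. In [10] every follower runs observers, and a bounded error is obtained under additive noise; a positive lower bound is also proved there for scalar agents on a star with constant gains. Static and dynamic time-invariant feedback are compared in [11], in terms of the growth of the variance with the network size.

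This raises a question that does not seem to have been studied. If the local feedback of [1] lets the leader keep moving, can agent-dependent gains still remove the noise, and if not, which followers need memory? This note answers it for linear protocols with deterministic gains. Gains alone suffice exactly when all leader trajectories are bounded. A polynomially growing leader requires one agent with memory in each strongly connected component of the follower graph, and no more. The optimal rate exponent is then found for every placement of memory. It does not depend on the graph, and it can be smaller than one. For a ramp plus a sinusoid, a single memoryless follower lowers it from $1$ to $3/5$.

Several classical ideas are used. Concentrating the controller dynamics at one station is due to Corfmat and Morse [12], and signalling through the plant appears in [13]. The impossibility proof extends the Liouville-formula obstruction familiar from Brockett's stabilization problem [14], and uses a decoupling transformation of Chang's type [15]. Lemma 1, and the observer used when all followers have memory, are standard.

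*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm; $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms of functions of time; $\|\xi\|_E=(E|\xi|^2)^{1/2}$; $X^*$ is the conjugate transpose; $\mathrm i=\sqrt{-1}$; $C$ and $c$ are positive constants that may change from line to line.

## II. Preliminaries

Agent $0$ is the leader, agents $1,\dots,N$ are the followers, and $\mathcal N_i$ is the set of agents from which $i$ receives. A *component* is a strongly connected component of the graph induced on the followers. As in [1],
$$\dot x_i=Ax_i+Bu_i,\qquad y_{ij}=x_j+\rho_{ij}\eta_{ij}\quad(j\in\mathcal N_i),$$
where $A\in\mathbb R^{n\times n}$ is a companion matrix, $B=(0,\dots,0,1)^T$, $\rho_{ij}=\mathrm{diag}(\rho_{ij1},\dots,\rho_{ijn})$, and the $\eta_{ij}$ are independent standard white noises.

Fix any row $K_1$, and let $u_i=K_1x_i+v_i$ with $v_0=0$. Put $S=A+BK_1$, $e_i=x_i-x_0$ and $\tilde y_{ij}=y_{ij}-x_i$. Then $\dot x_0=Sx_0$ and $\dot e_i=Se_i+Bv_i$. A *protocol with memory set* $\mathcal M\subseteq\{1,\dots,N\}$ is
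$$v_i=\sum_{j\in\mathcal N_i}K_{ij}(t)\tilde y_{ij}+H_i(t)w_i,\qquad \dot w_i=F_i(t)w_i+\sum_{j\in\mathcal N_i}G_{ij}(t)\tilde y_{ij},\tag{1}$$
where $w_i$ is finite-dimensional, starts at zero, and is absent for $i\notin\mathcal M$. The coefficients are deterministic, measurable and locally bounded. They may change sign and may be designed with knowledge of the graph. The protocol of [1] has $\mathcal M=\emptyset$ and $K_{ij}(t)=a_i(t)a_{ij}K_2$.

Let the $x_i(0)$ be independent standard Gaussian vectors, independent of the noises, and set
$$V(t)=\sum_{i=1}^NE|e_i(t)|^2 .$$
By linearity, $V(t)\to0$ if and only if the mean square errors tend to zero from every deterministic initial state. The same holds for the bound $\mathcal O(t^{-\gamma})$. *Consensus* will mean $V(t)\to0$.

Let $\chi$ be the characteristic polynomial of $S$, let $\Lambda$ be the set of its roots on the imaginary axis, and let $d_\lambda$ be the multiplicity of $\lambda$. When $\Lambda\neq\emptyset$, put
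$$p=\min_{\lambda\in\Lambda}d_\lambda,\qquad q=\max_{\lambda\in\Lambda}d_\lambda .$$
For $\lambda\in\Lambda$, let $\ell_\lambda$ be the row of coefficients of $\chi(s)/(s-\lambda)^{d_\lambda}$ in the basis $1,s,\dots,s^{n-1}$. Define $z_{i\lambda}^l=\ell_\lambda(S-\lambda I)^le_i$ for $0\le l<d_\lambda$. The companion form gives
$$\dot z^l_{i\lambda}=\lambda z^l_{i\lambda}+z^{l+1}_{i\lambda}\quad(l<d_\lambda-1),\qquad \dot z^{d_\lambda-1}_{i\lambda}=\lambda z^{d_\lambda-1}_{i\lambda}+v_i.\tag{2}$$
These functionals are coordinates on the generalized eigenspace of $\lambda$ and vanish on the other generalized eigenspaces.

The following conditions are assumed throughout.

- **(C1)** $\mathcal N_0=\emptyset$, and the graph has a spanning tree rooted at $0$. The parent of $i$ in this tree is denoted by $\pi(i)$.
- **(C2)** All intensities $\rho_{ijl}$ are positive.
- **(C3)** $S$ is not Hurwitz. (Otherwise $v_i=0$ gives consensus.)

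**Lemma 1.** *There is $c>0$ such that every protocol satisfies, for $t\ge1$,*
$$V(t)\ge c/t,\qquad E|z_{i\lambda}^{d_\lambda-1}(t)|^2\ge c\,t^{1-2d_\lambda}\quad(i\ge1,\ \lambda\in\Lambda).$$
*If $\chi$ has a root with positive real part, then $V(t)\ge c$.*

*Proof.* The followers' states depend on $x_0(0)$ only through the signals $y_{j0}$. Given these signals up to time $t$, the other noises and the followers' initial states, $x_0(0)$ has covariance $\mathcal J^{-1}$, where
$$\mathcal J=I+\sum_{j:\,0\in\mathcal N_j}\int_0^te^{S^Ts}\rho_{j0}^{-2}e^{Ss}\,ds .$$
Hence, for any complex row $\ell$ and vector $x\ne0$,
$$E|\ell e_i(t)|^2\ge\ell e^{St}\mathcal J^{-1}e^{S^Tt}\ell^*\ge|\ell e^{St}x|^2/(x^*\mathcal Jx).$$
Taking an eigenvector $x$ and $\ell=x^*$ gives the bounds on $V$. For the remaining bound, take the left eigenvector $\ell=\ell_\lambda(S-\lambda I)^{d_\lambda-1}$ and a generalized eigenvector $x$ with $\ell x=1$. Then $|\ell e^{St}x|=1$ and $|e^{Ss}x|\le C(1+s)^{d_\lambda-1}$. ∎

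## III. Main Results

Consider first a component $\mathcal C$ disjoint from $\mathcal M$. Its stacked error is $\bar e+\tilde e$, where
$$d\bar e=(\mathbf S-\mathbf BK(t)D)\bar e\,dt+\mathbf BK(t)\,dW,\qquad\bar e(0)=(x_i(0))_{i\in\mathcal C}.\tag{3}$$
Here $\mathbf S=I\otimes S$ and $\mathbf B=I\otimes B$. Row $i$ of $K$ carries the blocks $K_{ij}\rho_{ij}$, and $W$ collects the Brownian motions of the links that end in $\mathcal C$. The vector $D\bar e$ stacks $\rho_{ij}^{-1}(\bar e_i-\bar e_j)$ over these links, with $\bar e_j=0$ for $j\notin\mathcal C$.

The remainder $\tilde e$ depends only on agents upstream of $\mathcal C$, so it is independent of $\bar e$. Therefore $V\ge E|\bar e|^2$. The covariance of $\bar e(t)$ is positive definite for every $t$, because it is so at $t=0$.

**Theorem 1.** *Under (C1)–(C3), a protocol (1) with memory set $\mathcal M$ that achieves consensus exists if and only if*

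1. *$\chi$ has no root with positive real part, and*
2. *either $q=1$, or every component contains an agent of $\mathcal M$.*

*Otherwise every such protocol has $\limsup_{t\to\infty}V(t)\ge c$, where $c>0$ depends only on $S$, the graph and the noise intensities.*

*Proof.* Sufficiency follows from Theorem 2 below, and Lemma 1 covers the failure of the first condition. Assume therefore that the first condition holds, that some $\lambda\in\Lambda$ has $d_\lambda\ge2$, and that $\mathcal C\cap\mathcal M=\emptyset$.

Suppose that $E|\bar e|^2\le\epsilon\le1$ for $t\ge t_0$. We derive a contradiction for small $\epsilon$, with all constants independent of the protocol.

Put $k=|K|$. By (3), $\frac d{dt}E|\bar e|^2\ge k^2-C\epsilon k-C\epsilon$, so
$$\int_t^{t+1}k^2\,ds\le C\epsilon\qquad(t\ge t_0).\tag{4}$$
Let the subscripts $c$ and $s$ denote the central and stable parts with respect to $\mathbf S$. Lemma 2 gives a matrix function $M$ with $|M|\le C\sqrt\epsilon$ such that $\xi=\bar e_c+M\bar e_s$ obeys
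$$d\xi=(\mathbf S_c-\Gamma D_c)\xi\,dt+\Gamma\,dW,\qquad\Gamma=(\mathbf B_c+M\mathbf B_s)K .$$
The covariance $P$ of $\xi$ is positive definite, and $|P|\le C\epsilon$. Since $\operatorname{tr}\mathbf S_c=0$,
$$\tfrac d{dt}\log\det P=-2\operatorname{tr}(\Gamma D_c)+|P^{-1/2}\Gamma|^2 .$$

Let $Z_1$ and $Z_2$ extract the coordinates $(z_{i\lambda}^{d_\lambda-1})_{i\in\mathcal C}$ and $(z_{i\lambda}^{d_\lambda-2})_{i\in\mathcal C}$. By (2),
$$Z_1\mathbf S_c=\lambda Z_1,\qquad Z_2\mathbf S_c=\lambda Z_2+Z_1,\qquad Z_1\mathbf B_c=I .$$
Put $\vartheta=|Z_1P^{1/2}|^2\le C\epsilon$. For small $\epsilon$ we have $k/2\le|Z_1\Gamma|\le\sqrt\vartheta\,|P^{-1/2}\Gamma|$. Hence
$$\tfrac d{dt}\log\det P\ge\frac{k^2}{4\vartheta}-Ck .$$
Since $\lambda+\bar\lambda=0$, the correlation $U=\Re\operatorname{tr}(Z_2PZ_1^*)$ satisfies
$$\dot U\ge\vartheta-C\epsilon k-Ck^2 .$$

Fix one $C$ valid in both inequalities, and let $b=16C^2$. Take $\epsilon$ so small that $b\epsilon\le1$ and $8Cb\vartheta\le1$. Then $\Phi=\log\det P+bU$ satisfies
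$$\dot\Phi\ge\frac{k^2}{8\vartheta}+b\vartheta-2Ck\ge\frac{b\vartheta}2 .$$
Thus $\Phi$ is nondecreasing. As $P$ and $U$ are bounded, $\det P$ stays away from zero, and so do the eigenvalues of $P$ and the quantity $\vartheta$. It follows that $\Phi\to\infty$, which contradicts the boundedness of $P$. ∎

**Theorem 2.** *Assume (C1)–(C3) and the two conditions of Theorem 1. Let*
$$\gamma=1\ \text{ if }\mathcal M=\{1,\dots,N\},\qquad\gamma=\frac{2p+1}{2q+1}\ \text{ otherwise.}$$
*Some protocol (1) with memory set $\mathcal M$ has $V(t)=\mathcal O(t^{-\gamma})$. Every such protocol has $\limsup_{t\to\infty}t^\gamma V(t)\ge c$, with $c>0$ independent of the protocol.*

*Proof.* **Part I: the lower bound.** If $\gamma=1$, apply Lemma 1. Otherwise fix a follower $i\notin\mathcal M$. Its input has the form $v_i\,dt=K(t)(dW-De\,dt)$, where $e$ stacks all errors and $D$ is constant. Put $k=|K|$.

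Suppose that $V(t)\le\varepsilon t^{-\gamma}$ for large $t$. For large $\tau$, let $\epsilon_\tau=\varepsilon\tau^{-\gamma}$, so that $V\le2\epsilon_\tau$ on $[\tau/2,\infty)$. Let $T=c_1/\epsilon_\tau=o(\tau)$, where $c_1$ is a small constant.

Let $J$ be an interval of length $T$ meeting $[\tau,2\tau]$. Choose a smooth $\phi\ge0$ that equals $1$ on $J$, is supported in the concentric interval of length $3T$, and has $|\phi^{(q)}|\le CT^{-q}$. For $\lambda$ with $d_\lambda=q$, integration by parts in (2) gives
$$\int\phi e^{-\lambda t}K\,(dW-De\,dt)=(-1)^q\int\phi^{(q)}e^{-\lambda t}z^0_{i\lambda}\,dt .$$
In the norm $\|\cdot\|_E$, the stochastic integral has size exactly $\|\phi k\|_2$. The drift term is at most $C\sqrt{\epsilon_\tau T}\,\|\phi k\|_2\le\frac12\|\phi k\|_2$, by the choice of $c_1$. The right side is at most $CT^{1-q}\sqrt{\epsilon_\tau}$. So $\int_Jk^2\le CT^{2-2q}\epsilon_\tau$, and covering $[\tau,2\tau]$ by such intervals yields
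$$\int_\tau^{2\tau}k^2\,dt\le C\tau\epsilon_\tau^{2q}.$$

Now take $\lambda$ with $d_\lambda=p$, and put $\xi=e^{-\lambda t}z_{i\lambda}^{p-1}$. Then $d\xi=e^{-\lambda t}v_i\,dt$. Since $\tau\epsilon_\tau\ge1$ for large $\tau$,
$$\|\xi(2\tau)-\xi(\tau)\|_E\le\big(1+C\sqrt{\tau\epsilon_\tau}\big)\Big(\int_\tau^{2\tau}k^2\Big)^{1/2}\le C\varepsilon^{q+1/2}\tau^{1/2-p}.$$
Sum this over $\tau,2\tau,4\tau,\dots$ and use $\|\xi(t)\|_E\to0$. The result is $\|\xi(\tau)\|_E\le C\varepsilon^{q+1/2}\tau^{1/2-p}$. Lemma 1 gives $\|\xi(\tau)\|_E\ge c\tau^{1/2-p}$, so $\varepsilon$ is bounded below by a positive constant.

**Part II: the upper bound.** All gains vanish before a large time $\tau_0$. They are then designed separately on the *epochs* $[\tau,2\tau]$, where $\tau=\tau_0,2\tau_0,4\tau_0,\dots$. Within an epoch, time $t\in[0,\tau]$ is measured from its start.

The controllers use only the coordinates (2) of the measurements. Hence the vector $X$ of all $z^l_{i\lambda}$ and all controller states obeys a closed linear equation. Conjugate roots are treated by conjugate formulas, so the protocols are real.

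By Lemma 3, we may regard $\eta$ as a deterministic function in $L^2[0,\tau]$. It suffices to find norms $\|\cdot\|_{(\tau)}$ such that, for large $\tau$,
$$\|X(\tau)\|_{(2\tau)}\le\tfrac12\|X(0)\|_{(\tau)}+C\|\eta\|_2,\tag{5}$$
$$\|z\|_\infty+\sup_{0\le t\le\tau-1}\int_t^{t+1}|v|\,ds\le C\tau^{-\gamma/2}\big(\|X(0)\|_{(\tau)}+\|\eta\|_2\big).\tag{6}$$

*Case 1: all followers have memory.* Write (2) as $\dot z_i=S_cz_i+B_cv_i$, and choose $K_0$ with $S_c-B_cK_0$ Hurwitz. Let $\tilde y_i^c$ be the central part of $\tilde y_{i\pi(i)}$, and let $r=b/\tau$ for a large constant $b$. Use
$$v_i=K_0w_i,\qquad\dot w_i=(S_c-B_cK_0)w_i+G(\tilde y_i^c-w_i),\qquad(Gy)^l_\lambda=\binom{d_\lambda}{l+1}r^{l+1}y^0_\lambda .$$
The variables $\zeta_\lambda=\big(r^{-l}(z^l_{i\lambda}+w^l_{i\lambda})\big)_{i,l}$ and $w$ satisfy
$$\dot\zeta_\lambda=(\lambda+rF_\lambda)\zeta_\lambda+r\,\mathcal O(|w|+|\eta|),\qquad\dot w=F_ww+r\,\mathcal O(|\zeta|+|w|+|\eta|).$$
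The matrix $F_w$ is Hurwitz. So is $F_\lambda$, which is block triangular along the tree with all eigenvalues equal to $-1$.

Let $U$ be the sum of the corresponding quadratic Lyapunov functions. For small $r$,
$$\dot U\le-r|\zeta|^2-|w|^2+Cr(|\zeta|+|w|)(|w|+|\eta|)\le-crU+Cr|\eta|^2 .$$
Take $\|X\|_{(\tau)}=(U/r)^{1/2}$. Doubling $\tau$ changes this norm by a factor bounded independently of $b$. Hence (5) holds for large $b$, and (6) follows from $|z|+|v|\le C\sqrt U$.

*The inner loop for the remaining cases.* For $\lambda\in\Lambda$, Lemma 4 gives a time-invariant protocol with memory set $\mathcal M$,
$$\dot w=F^\circ w+G^\circ y,\qquad v^\circ=H^\circ w+K^\circ y,\qquad y=(z_j-z_i)_{i,\,j\in\mathcal N_i},$$
that stabilizes the integrator network $z_i^{(d_\lambda)}=v_i^\circ+f_i$, $z_0=0$. Write its closed loop as $\dot\zeta=F_\lambda\zeta+E_\lambda f$, $v^\circ=H_\lambda\zeta$, with $F_\lambda$ Hurwitz.

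Choose a conjugation-invariant set $\Lambda_f\subseteq\Lambda$ of *fast* roots and a small $k>0$, and put $r_\lambda=k^{1/d_\lambda}$. For each fast root, run a slowed and frequency-shifted copy of its protocol on $y_\lambda=(\ell_\lambda\tilde y_{ij})$:
$$\dot w_\lambda=\lambda w_\lambda+r_\lambda(F^\circ w_\lambda+G^\circ y_\lambda),\qquad v^\circ_\lambda=H^\circ w_\lambda+K^\circ y_\lambda .$$
Apply $v=k(\sum_{\lambda\in\Lambda_f}v_\lambda^\circ+f)$, where the real input $f$ is still free. With $\zeta_\lambda=\big((r_\lambda^{-l}z^l_{i\lambda})_{i,l},w_\lambda\big)$, equation (2) becomes
$$\begin{aligned}\dot\zeta_\lambda&=(\lambda+r_\lambda F_\lambda)\zeta_\lambda+r_\lambda\Big(\sum_{\lambda'\ne\lambda}E_\lambda H_{\lambda'}\zeta_{\lambda'}+E_\lambda f+G_\lambda\eta\Big),\\ v/k&=\sum_\lambda H_\lambda\zeta_\lambda+f+G_v\eta .\end{aligned}\tag{7}$$
The sums run over fast roots, and $G_\lambda$ and $G_v$ are constant. Put $|\zeta|_*=\sum_\lambda r_\lambda^{-1/2}|\zeta_\lambda|$. Lemma 5 bounds the solutions of (7) uniformly in $k$.

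*Case 2: $p=q$.* Take $\Lambda_f=\Lambda$, $f=0$, $k=(b/\tau)^q$ and $\|X\|_{(\tau)}=|\zeta|_*$. Lemma 5 and superposition give
$$|\zeta(t)|_*\le Ce^{-cbt/\tau}|\zeta(0)|_*+C\|\eta\|_2,\qquad\|v\|_2\le Ck\big(|\zeta(0)|_*+\|\eta\|_2\big),$$
with constants independent of $b$. For large $b$, (5) and (6) follow with $\gamma=1$.

*Case 3: $p<q$.* Call the roots with $d_\lambda=p$ *slow*, and let all other roots in $\Lambda$ be fast. Take
$$k=\tau^{-\gamma q},\qquad\mu=k\tau^p=\tau^{-(1-\gamma)/2}.$$
Since $\gamma q<p+\frac12$, the product $r_\lambda\tau$ is a positive power of $\tau$ for every fast root. Since $\mu\to0$, the gain $k$ is too small to correct the slow coordinates by direct feedback. They will instead be reported to an agent with memory through a fast mode, and returned through that mode in amplified form.

*Step 1: the protocol.* For $\phi\in L^2[0,1]$ and real $\alpha$, define the *packet*
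$$\mathcal P(\phi,\alpha)(t)=\tau^{-1/2}\phi(t/\tau)e^{\mathrm i\alpha t}.$$
Let $\mathsf N$ be the $p\times p$ upper shift matrix. Let $\psi(x)$ be the first row of $e^{\mathsf Nx}$, and $\beta(x)$ the last column of $e^{-\mathsf Nx}$. For slow $\lambda=\mathrm i\omega$, put
$$\sigma_{i\lambda}(t)=e^{-\lambda t}e^{-\mathsf Nt/\tau}\big(\tau^{l+1/2}z^l_{i\lambda}\big)_{0\le l<p},\qquad\sigma_{0\lambda}=0 .$$
Then (2) gives
$$z^0_{i\lambda}=\mathcal P(\psi,\omega)\,\sigma_{i\lambda},\qquad\dot\sigma_{i\lambda}=\mu\,\mathcal P(\beta,-\omega)\,v_i/k.\tag{8}$$

Fix $\lambda_1$ with $d_{\lambda_1}=q$, so that $r_{\lambda_1}=\tau^{-\gamma}$. For each follower $i$, let $m$ be the selected agent with memory in its component. For the network of order $q$, Lemma 4 provides $j\in\mathcal N_m$ and $j'\in\mathcal N_i$ such that the transfer functions from $f_i$ to $z_j-z_m$ and from $f_m$ to $z_{j'}-z_i$ are not identically zero. Choose a real $\nu\ne0$ such that their values $g_i$ and $g_i'$ at $\mathrm i\nu$ are nonzero for all $i$. Define $\Omega$ by $\mathrm i\Omega=\lambda_1+\mathrm i\nu\tau^{-\gamma}$.

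For the pairs $(i,\lambda)$ with $\lambda$ slow, fix pairwise disjoint intervals $I_{i\lambda}\subset(0,\frac13)$ and $I'_{i\lambda}\subset(\frac13,\frac23)$. The entries of $\psi$ are linearly independent polynomials, and so are those of $\beta$. Hence there are a bounded real column $\psi^\dagger_{i\lambda}$ supported in $I_{i\lambda}$ and a bounded real row $\beta^\dagger_{i\lambda}$ supported in $I'_{i\lambda}$ with
$$\int_0^1\psi_{i\lambda}^\dagger\psi\,dx=\int_0^1\beta\beta_{i\lambda}^\dagger\,dx=I_p .$$

Give agent $m$ additional states $h_{i\lambda}\in\mathbb C^p$, and let $\delta>0$ be small. Except as specified in the following three phases, $f=0$ and $\dot h=0$.

- *Reading.* For $t/\tau\in I_{i\lambda}$,
$$f_i=2\Re\big(e^{\mathrm i\Omega t-\lambda t}\ell_\lambda\tilde y_{i\pi(i)}\big),\qquad\dot h_{i\lambda}=g_i^{-1}\mathcal P(\psi^\dagger_{i\lambda},-\Omega)\,\ell_{\lambda_1}\tilde y_{mj}.$$
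- *Writing.* For $t/\tau\in I'_{i\lambda}$, $f=f^{\rm com}+f^{\rm rel}$, where the only nonzero entries are
$$f^{\rm com}_m=\frac2{\delta\mu}\Re\,\mathcal P\big(\beta^\dagger_{i\lambda}h_{i\lambda}/g_i',\Omega\big),\qquad f^{\rm rel}_i=\delta\,\Re\big(e^{\lambda t-\mathrm i\Omega t}\ell_{\lambda_1}\tilde y_{ij'}\big).$$
- *Resting.* For $t\ge2\tau/3$, $\dot h=-h$.

Agents outside $\mathcal M$ only multiply their current measurements by deterministic gains, so this protocol has the form (1).

*Step 2: bounds over one epoch.* Put $Y=|\zeta|_*+|h|$ and $\Xi=Y(0)+|\sigma(0)|+\|\eta\|_2$. In Steps 2 and 3, constants do not depend on $\delta$, and $o(1)$ refers to $\tau\to\infty$ with $\delta$ fixed.

On $[0,\tau/3]$, (8) and Lemma 5 give
$$\|f\|_2\le C(\|\sigma\|_\infty+\|\eta\|_2),\quad\|v/k\|_2\le C(\Xi+\|f\|_2),\quad\|\sigma-\sigma(0)\|_\infty\le C\mu\|v/k\|_2 .$$
Since $\mu\to0$, it follows that on this interval
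$$\|\sigma-\sigma(0)\|_\infty\le C\mu\Xi,\qquad\|v/k\|_2+\|Y\|_\infty\le C\Xi.\tag{9}$$

On $[\tau/3,\tau]$, the term $f^{\rm rel}$ is a linear feedback with $|f^{\rm rel}|\le C\delta(|\zeta|+|\eta|)$. For small $\delta$ it can be absorbed in the estimates of Lemma 5. By (9),
$$\|f^{\rm com}\|_2\le\frac{C\Xi}{\delta\mu},\qquad\|f^{\rm com}\|_\infty\le\frac{C\Xi}{\delta\mu\sqrt\tau}=\frac{C\Xi}\delta\tau^{-\gamma/2}.$$
With the feedback $f^{\rm rel}$ closed, split $\zeta$ into the response $\zeta'$ to $(\zeta(\tau/3),\eta)$ and the response $\zeta''$ to $f^{\rm com}$. Then
$$\|\zeta'\|_2+\sup|\zeta'|_*\le C\Xi,\quad\|\zeta''\|_2+\sup|\zeta''|_*\le\frac{C\Xi}{\delta\mu},\quad\|\zeta''\|_\infty\le\frac{C\Xi}\delta\tau^{-\gamma/2}.\tag{10}$$
Because $r_\lambda\le\tau^{-\gamma}$ for all fast roots, $|\cdot|\le\tau^{-\gamma/2}|\cdot|_*$. Therefore, over the whole epoch,
$$\|\sigma\|_\infty+\tau^{\gamma/2}\|z\|_\infty+\tau^p\|v\|_2\le C\Xi/\delta.\tag{11}$$
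During the resting phase, the free responses of $\zeta$ and $h$ decay by a factor smaller than any power of $\tau$. Hence
$$Y(\tau)\le o(1)\,\Xi+C\|\eta\|_2.\tag{12}$$

*Step 3: the effect on the slow coordinates.* Let $\eta=0$ and $Y(0)=0$, and fix $\sigma(0)$ of norm one. Put $s_{i\lambda}=\sigma_{\pi(i)\lambda}(0)-\sigma_{i\lambda}(0)$. Error terms for functions are measured in $L^2$.

Every frequency below is a constant plus an integer multiple of $\nu\tau^{-\gamma}$. If two such frequencies differ in the constant or in the integer, then $\tau|\alpha-\alpha'|\to\infty$. By the Riemann–Lebesgue lemma, the corresponding packets are asymptotically orthogonal.

By (8) and (9), the input during reading is
$$f_i=\sum_\lambda2\Re\,\mathcal P(1_{I_{i\lambda}}\psi s_{i\lambda},\Omega)+o(1).$$
By Lemma 5(III), for $t/\tau\in I_{i\lambda}$ the signal $\ell_{\lambda_1}\tilde y_{mj}$ equals $g_i\mathcal P(\psi s_{i\lambda},\Omega)$, up to a bounded multiple of a packet of frequency $-\Omega$ and an error $o(1)$. Orthogonality gives $h_{i\lambda}(\tau/3)=s_{i\lambda}+o(1)$.

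On $[\tau/3,\tau]$, (10) gives $\delta\mu\|f^{\rm rel}\|_2=\mathcal O(\delta)$. So $\delta\mu\zeta$ is the zero-state response of (7) to $\delta\mu f^{\rm com}$, up to $\mathcal O(\delta)+o(1)$. By Lemma 5(III) again, for $t/\tau\in I'_{i\lambda}$,
$$\delta\mu\,\ell_{\lambda_1}\tilde y_{ij'}=\mathcal P(\beta^\dagger_{i\lambda}s_{i\lambda},\Omega)+(\text{a packet of frequency }-\Omega)+\mathcal O(\delta)+o(1).$$
Consequently
$$\mu f_i^{\rm rel}=\sum_{\lambda=\mathrm i\omega\text{ slow}}\Big(\Re\,\mathcal P(\beta^\dagger_{i\lambda}s_{i\lambda},\omega)+\big(\text{packets of frequencies }\pm(\omega-2\Omega)\big)\Big)+\mathcal O(\delta)+o(1).$$
The unspecified packets have fixed envelopes and bounded coefficients. Also, $\mu f^{\rm com}$ is a sum of packets of frequencies $\pm\Omega$, up to $o(1)$.

The zero-state map $f\mapsto v/k$ is uniformly bounded in $L^2$. Up to $o(1)$, it multiplies each packet by a bounded matrix, and at a slow frequency this matrix tends to $I$. The state $\zeta(\tau/3)$ contributes only $\mathcal O(\mu)$ to $\mu v/k$.

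Now integrate (8). Packets of frequencies $\pm\Omega$ and $\pm(\omega-2\Omega)$ contribute $o(1)$, because these frequencies contain a nonzero multiple of $\nu\tau^{-\gamma}$. The packets at slow frequencies contribute $\frac12s_{i\lambda}+\frac12\overline{s_{i\bar\lambda}}=s_{i\lambda}$, also when $\lambda=0$. Thus
$$\sigma_{i\lambda}(\tau)=\sigma_{\pi(i)\lambda}(0)+\mathcal O(\delta)+o(1).\tag{13}$$
Applying this to a basis shows that it is uniform over $|\sigma(0)|=1$.

*Step 4: contraction.* Passing to the scaled variables of the next epoch multiplies $Y$ and each $|\sigma_{i\lambda}|$ by at most a constant $C_0$. Let
$$|\sigma|_\circ=\max_{i,\lambda}(8C_0)^{-\mathrm{depth}(i)}|\sigma_{i\lambda}|,$$
where depth is measured in the spanning tree. Fix $\delta$ small. By (11), (13) and superposition, the slow vector $\sigma^+$ at the start of the next epoch satisfies
$$|\sigma^+|_\circ\le\big(\tfrac14+o(1)\big)|\sigma(0)|_\circ+C_1\big(Y(0)+\|\eta\|_2\big).$$
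Take $\|X\|_{(\tau)}=|\sigma|_\circ+4C_1Y$, in the variables at the start of the epoch. Then this inequality and (12) give (5), and (11) gives (6). ∎

**Remark 1.** If $q=1$, Case 2 yields $v_i=k(t)\sum_ja_{ij}K_2\tilde y_{ij}$ with $K_2=\sum_{\lambda\in\Lambda}\ell_\lambda$. For $\Lambda=\{0\}$ this is the row $K_2$ of [1]. So a protocol of the form used in [1] can achieve consensus, for some $K_2$ and some gains, exactly when all leader trajectories are bounded.

In the simplest case, the positive lower bound of Theorem 1 has an explicit form.

**Theorem 3.** *Let $\chi(s)=s^2$, and let the follower $i\notin\mathcal M$ lie on no directed cycle. Put $\rho_l=(\sum_{j\in\mathcal N_i}\rho_{ijl}^{-2})^{-1/2}$ for $l=1,2$. Under every protocol (1), the position error $e_{i1}$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\|e_{i1}(t)\|_E\,dt\ge\sqrt{\rho_1\rho_2}.$$
*If $\mathcal N_i=\{0\}$, equality holds for every constant gain $K_{i0}=a(\rho_2,\rho_1)$ with $a>0$.*

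*Proof.* It suffices to treat (3) with $\mathcal C=\{i\}$. This is a double integrator with feedback gains $(k_1,k_2)=\sum_jK_{ij}$. By the Cauchy–Schwarz inequality, its squared noise intensity satisfies $\varsigma\ge k_1^2\rho_1^2+k_2^2\rho_2^2$. Measuring time in units of $\rho_1/\rho_2$ and position in units of $\sqrt{\rho_1\rho_2}$ makes $\rho_1=\rho_2=1$.

Let $P$ be the covariance, $r=\sqrt{P_{11}}$ and $\Delta=\det P>0$. The covariance equation gives
$$\ddot r=\Delta r^{-3}-k_1r-k_2\dot r,\qquad\dot\Delta=-2k_2\Delta+r^2\varsigma .$$
Put $H=r^{-2}+(1-\dot r)^2/\Delta$ and $g=(1-\dot r)/\Delta$. Completing two squares,
$$\dot H=-2r^{-3}+2grk_1+2gk_2-g^2r^2\varsigma\le-2r^{-3}+1+r^{-2}\le4(r-1).$$
The last inequality is equivalent to $(r-1)^2(4r^2+3r+2)\ge0$. Since $H>0$, we obtain $\int_0^Tr\,dt\ge T-H(0)/4$, which proves the bound.

For $\mathcal N_i=\{0\}$ and constant positive gains, the mean square position error in the original units tends to $(k_1^2\rho_1^2+k_2^2\rho_2^2)/(2k_1k_2)$. This equals $\rho_1\rho_2$ for the stated gains. ∎

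## IV. Examples

The following values are consequences of Theorems 1 and 2; no simulation is involved. Take the five fourth-order agents of [1], with links $0\to1$, $0\to2$, $1\to3$, $1\to4$, $3\to4$ and $4\to2$. This graph is acyclic, so a leader with $q\ge2$ can be followed only if all four followers have memory.

Adding the link $2\to1$ merges the followers into one component. The optimal rates of $V$ are then as follows.

| $\chi(s)$ | Leader's motion | No memory | Memory at 1, 2 or 3 followers | Memory at all 4 |
|---|---|---|---|---|
| $s(s+1)^3$ | comes to rest, as in [1] | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |
| $(s^2+1)(s^2+4)$ | two sinusoids | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |
| $s^4$ | cubic polynomial | no consensus | $t^{-1}$ | $t^{-1}$ |
| $s^2(s^2+1)$ | ramp plus sinusoid | no consensus | $t^{-3/5}$ | $t^{-1}$ |

With partial memory, a ramp plus a sinusoid is harder to follow than a cubic. The double root forces a memoryless follower to use a very small gain, and that gain is too weak to correct the oscillation at the rate $t^{-1}$.

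## V. Conclusions

For single-input agents on a fixed graph and the linear protocols (1), this note determines which followers need memory and finds the optimal mean square rate exponent. Solvability depends on the strongly connected components. The exponent depends only on the extreme multiplicities of the imaginary eigenvalues and on whether some follower lacks memory. The constructions use a common clock and an offline design based on the graph. Nonlinear protocols, multi-input agents and the least dimension of the required memory are not covered.

## Appendix

**Lemma 2.** *Suppose that $\chi$ has no root with positive real part, and that (4) holds with $\epsilon$ small. Then there is a locally absolutely continuous $M$ on $[t_0,\infty)$ with $|M|\le C\sqrt\epsilon$ such that $\xi=\bar e_c+M\bar e_s$ satisfies $d\xi=(\mathbf S_c-\Gamma D_c)\xi\,dt+\Gamma\,dW$, where $\Gamma=(\mathbf B_c+M\mathbf B_s)K$.*

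*Proof.* If there is no stable part, there is nothing to prove. Otherwise, substitution in (3) shows that it suffices to solve
$$\dot M=\mathbf S_cM-M\mathbf S_s+\Gamma(D_s-D_cM).$$
Any bounded fixed point of
$$M(t)=-\int_t^\infty e^{\mathbf S_c(t-u)}\big[(\mathbf B_c+M\mathbf B_s)K(D_s-D_cM)\big](u)\,e^{\mathbf S_s(u-t)}\,du$$
is a solution. We have $|e^{-\mathbf S_cu}||e^{\mathbf S_su}|\le Ce^{-cu}$ for $u\ge0$, and (4) gives $\int_t^\infty e^{-c(u-t)}k(u)\,du\le C\sqrt\epsilon$. On the unit ball of bounded continuous functions, the right side therefore has norm and Lipschitz constant at most $C\sqrt\epsilon$. The contraction principle completes the proof. ∎

**Lemma 3.** *If (5) and (6) hold on every epoch for all initial states and all deterministic $\eta\in L^2$, then $V(t)=\mathcal O(t^{-\gamma})$.*

*Proof.* Let $g$ be a deterministic matrix kernel with $d$ rows. For any norm on $\mathbb R^d$,
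$$E\Big\|\int g\,dW\Big\|^2\le d^2\sup_{\|\eta\|_2\le1}\Big\|\int g\eta\,dt\Big\|^2 .$$
For a Euclidean norm this follows from the Itô isometry, with constant $d$. Every other norm is within a factor $\sqrt d$ of a Euclidean one, by John's theorem.

Hence (5) implies that $E\|X\|^2_{(\tau)}$ is bounded over the starts of the epochs. Then (6) gives $E|z|^2\le C\tau^{-\gamma}$ throughout each epoch. It gives the same mean square bound for $\int_0^te^{S_s(t-u)}B_sv_i\,du$, the contribution of an epoch to the stable part of $e_i$. Contributions of earlier epochs decay exponentially, so the stable part also has mean square $\mathcal O(\tau^{-\gamma})$. ∎

**Lemma 4.** *Consider the network $z_i^{(d)}=v_i^\circ+f_i$, $z_0=0$, in which agent $i$ measures $z_j-z_i$ for $j\in\mathcal N_i$.*

**(I)** *If $d=1$, it can be stabilized by constant gains. For any $d$, if one agent $m$ is selected in each component, it can be stabilized by a time-invariant linear protocol that is dynamic only at the selected agents.*

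**(II)** *The latter protocol can be chosen so that, for every $i$ in the component of $m$, the transfer functions from $f_i$ to $(z_j-z_m)_{j\in\mathcal N_m}$ and from $f_m$ to $(z_j-z_i)_{j\in\mathcal N_i}$ are not identically zero.*

*Proof.* **(I)** Apply the feedback $\sum_ja_{ij}(z_j-z_i)=-(Lz)_i$ with positive weights. Under (C1), all eigenvalues of $L$ have positive real parts [1, Lemma 1]. This settles $d=1$.

For general $d$, the system is block triangular over the components. Fix a component $\mathcal C$ and set $z_j=0$ outside it. Write $L_U$ for the principal submatrix on $U$, and $\mathbf 1_m$ for the $m$th unit vector. Almost every choice of weights has the following three properties.

(a) *Every $L_U$ with $U\subseteq\mathcal C$ has simple eigenvalues.* The discriminants are polynomials in the weights. They are nonzero when the spanning tree carries distinct weights and all other weights vanish, since $L$ is then triangular.

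(b) *The pair $(L_{\mathcal C},\mathbf 1_m)$ is controllable.* Again one example suffices. Take a spanning tree of $\mathcal C$ rooted at $m$. Give its link into each $i\ne m$ a weight $a_i>0$, with the $a_i$ distinct. Set $a_m$ and all other weights to zero. A left eigenvector $y$ with eigenvalue $\theta$ satisfies
$$(a_j-\theta)y_j=\sum_{i\text{ child of }j}a_iy_i .$$
A vertex of its support with no child in the support has $a_j=\theta$, so this vertex is unique. Thus the support lies on one path from $m$. If the first support vertex were $i\ne m$, the equation at its parent would give $a_iy_i=0$. Hence $y_m\ne0$.

(c) *No eigenvector of $L_{\mathcal C}$ has a zero entry.* Suppose that an eigenvector $z$ has support $U\ne\mathcal C$. Some $i\in\mathcal C\setminus U$ has a neighbor in $U$. Then $z|_U$ is an eigenvector of $L_U$ without zero entries, and $\sum_{j\in U}a_{ij}z_j=0$. The matrix $L_U$ does not involve the weights of row $i$, and under (a) it has finitely many eigendirections. So those weights lie in finitely many hyperplanes. By Fubini's theorem, this happens only on a null set.

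Fix positive weights with these properties, and consider $z^{(d)}=-L_{\mathcal C}z+\mathbf 1_mu$ with outputs $(z_j-z_m)_{j\in\mathcal N_m}$. By (b) and the Hautus test, this system is controllable. An unobservable mode $e^{st}z$ would satisfy $L_{\mathcal C}z=-s^dz$ and $(L_{\mathcal C}z)_m=0$. Since $L_{\mathcal C}$ is nonsingular, this forces $z_m=0$, contrary to (c). An observer-based controller at $m$ therefore stabilizes the block.

**(II)** Take a large real $s$. An input inside $\mathcal C$ does not affect upstream agents. The matrix $\Pi=(s^dI+L_{\mathcal C})^{-1}$ is entrywise positive, being the inverse of an irreducible nonsingular M-matrix. Moreover $\Pi_{lm}<\Pi_{mm}$ for $l\ne m$, since row $l$ gives $(s^d+L_{ll})\Pi_{lm}\le L_{ll}\max_j\Pi_{jm}$.

Apply a unit input at $i$, and suppose that all differences at $m$ vanish. Then $u=0$ and $z=\Pi\mathbf 1_i$. If $i\ne m$, row $m$ gives $s^dz_m=0$, contrary to positivity. If $i=m$, then $z_m>z_j$ for every neighbor $j$, which is again a contradiction.

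Now apply a unit input at $m$, and let $i\ne m$. Then $z=(1+u)\Pi\mathbf 1_m$. Here $1+u\ne0$, since otherwise $z=0$ and hence $u=0$. If all differences at $i$ vanished, row $i$ would give $s^dz_i=0$, which is impossible. ∎

**Lemma 5.** *There are constants $C,c>0$ such that, for all small $k$ and with $a=c\min_{\lambda\in\Lambda_f}r_\lambda$, the solutions of (7) have the following properties on any interval starting at $0$.*

**(I)** *For $\theta\in\{0,a\}$,*
$$\|e^{\theta t}\zeta\|_2+\sup_te^{\theta t}|\zeta(t)|_*\le C\big(|\zeta(0)|_*+\|e^{\theta t}f\|_2+\|e^{\theta t}\eta\|_2\big).$$

**(II)** *If $\zeta(0)=0$ and $\eta=0$, then $\|\zeta\|_\infty\le C\|f\|_\infty$.*

**(III)** *Let $\zeta(0)=0$, $\eta=0$ and $f=\mathcal P(\phi,\alpha)$, with $\phi$ fixed. If $k\to0$ and $a\tau\to\infty$, then in $L^2$, uniformly in $\alpha$,*
$$\zeta_\lambda=\Big(\frac{\mathrm i\alpha-\lambda}{r_\lambda}I-F_\lambda\Big)^{-1}E_\lambda f+o(1).$$

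*Proof.* Choose $c$ with $|e^{F_\lambda t}|\le Ce^{-2ct}$ for all fast $\lambda$. Put $A_\lambda=\lambda I+r_\lambda F_\lambda$, $R_\lambda(t)=r_\lambda e^{A_\lambda t}$ and $R=\mathrm{diag}(R_\lambda)$. In the convolution algebra with norm $\int_0^\infty e^{at}|\cdot|\,dt$, the kernel $R$ is bounded uniformly in $k$. Also $\|e^{at}R_\lambda\|_2\le Cr_\lambda^{1/2}$.

Let $\Theta$ have off-diagonal blocks $E_\lambda H_{\lambda'}$ and zero diagonal blocks, and let $u_\lambda=E_\lambda f+G_\lambda\eta$. Then
$$\zeta=\zeta^0+R*(\Theta\zeta+u),\qquad\zeta^0_\lambda=e^{A_\lambda t}\zeta_\lambda(0).\tag{14}$$
For $\lambda\ne\lambda'$, the Sylvester equation $ZA_{\lambda'}-A_\lambda Z=E_\lambda H_{\lambda'}$ has a solution that stays bounded as $k\to0$, because its operator tends to $(\lambda'-\lambda)I$. The $(\lambda,\lambda')$ block of $R\Theta*R$ equals
$$r_\lambda r_{\lambda'}\big(Ze^{A_{\lambda'}t}-e^{A_\lambda t}Z\big),$$
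and has algebra norm $\mathcal O(r_\lambda+r_{\lambda'})$.

Let $\mathcal T$ be convolution with $R\Theta$. Then $\mathcal T^2\to0$ in the algebra norm, so
$$(I-\mathcal T)^{-1}=(I+\mathcal T)(I-\mathcal T^2)^{-1}$$
is uniformly bounded. Young's inequality gives (II) and the $L^2$ bound in (I). Inserting that bound in (14) and applying the Cauchy–Schwarz inequality to each block gives the supremum bound in (I).

The kernel from $u$ to $\zeta$ is $R+(I-\mathcal T)^{-1}(R\Theta*R)$, which is $R+o(1)$ in $L^1$. Extend $\phi$ by zero, and let $\hat R_\lambda$ be the Laplace transform of $R_\lambda$. Then
$$\big\|R_\lambda*E_\lambda f-\hat R_\lambda(\mathrm i\alpha)E_\lambda f\big\|_2\le C\int_0^\infty|R_\lambda(s)|\,\|\phi(\cdot-s/\tau)-\phi\|_2\,ds .$$
The right side tends to zero, because $r_\lambda\tau\to\infty$ and translation is continuous in $L^2$. This proves (III). ∎
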